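# CERTIFIED MINIMUM-TIME SPLINE PLANNING FOR MECHANICAL MANIPULATORS: AN APPROXIMATION SCHEME AND A CONDITIONAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimum-time planning of a rest-to-rest cubic spline through assigned via points, under joint torque and end-effector velocity limits. Guarino Lo Bianco and Piazzi showed how to certify the feasibility of a solution of this semi-infinite problem, but not its optimality. A deterministic procedure is given here that certifies both. Suppose that the manipulator model has bounded Lipschitz coefficients and uniformly positive inertia, and that the torque limits exceed the gravity loads by a margin in every configuration. Then the procedure returns an exactly feasible spline whose duration is within a factor $1+\varepsilon$ of the global minimum. For a fixed arm and via points in a fixed bounded set, the cost is polynomial in the number of via points and in $1/\varepsilon$. For $m$ joints it is $N^{O(\min\{m,\log N\})}$, up to a polylogarithmic factor in the least admissible interval time, where $N$ bounds the problem size, the data and $1/\varepsilon$. Under the Exponential Time Hypothesis, the order $\log N$ of the exponent cannot be reduced when $m$ is unrestricted, even for independent unit masses with acceleration limits only.

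## 1. INTRODUCTION.

A common way to plan the motion of an industrial arm is to interpolate via points with cubic splines and to choose the times between them so that the motion is as short as the actuators allow. The formulation goes back to Lin, Chang and Luh [14], who applied a local search under kinematic constraints. The problem is nonconvex, and every interval time affects the whole spline.

Guarino Lo Bianco and Piazzi [8] included the full manipulator dynamics and the Cartesian velocity limits, and later added torque derivative limits [9]. Two results are proved in [8]. Proposition 1 there shows that the rest-to-rest problem is feasible when the torque limits dominate gravity. Proposition 2 there shows that, for one given vector of interval times, an interval procedure converges with certainty and evaluates the constraint penalty to any precision. The search over interval times is left to a genetic algorithm, so the output is feasible but at an unknown distance from the optimum.

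Deterministic global methods also exist. Piazzi and Visioli [16] gave a globally convergent interval algorithm for kinematic constraints. Bhattacharjee et al. [2] and Mitsos [15] treat general nonconvex semi-infinite programs. These methods search the space of all the decision variables. To our knowledge, none has a cost bound polynomial in the number of via points.

Polynomial approximation algorithms are known for kinodynamic planning, from Donald, Xavier, Canny and Reif [5] and, for open chains, from Donald and Xavier [6]. Their exponent grows with the number of degrees of freedom, and their output is not an interpolating spline. Bienstock and Muñoz [3] approximate polynomial programs of bounded treewidth, but allow constraint violations proportional to the size of the coefficients.

Recent work offers semidefinite relaxations for waypoint timing [7], a convergent biconvex minimum-time planner [17], and optimality certificates for the discretized timing of a fixed path [18]. Global convergence for smoothness costs is obtained in [1] by starting from a grid over all the free control points. None of these gives an approximation scheme for the problem of [8].

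This paper extends the guarantee of [8], certain convergence with arbitrary precision, from the evaluation of one candidate to the whole planning problem, and bounds its cost. Assume rest-to-rest motion and hypotheses (H1)–(H3) of §2, with the gravity margin holding in every configuration. Then an exactly feasible $(1+\varepsilon)$-optimal spline is found in

$$N^{O(\min\{m,\log N\})}\log^4(2+1/\nu)$$

operations, where $\nu$ is the least admissible interval time. No separation between via points is required. If the margin holds only on a work envelope, the guarantee is relative to the splines that stay in the envelope and meet a given time bound. We also prove that, under the Exponential Time Hypothesis and for unrestricted $m$, cost $N^{o(\log N)}$ is impossible.

Several ideas are borrowed. Time scaling is due to Hollerbach [10] and is used to create slack in [5, 6]. Keeping one partial solution per cell comes from Ibarra and Kim [11]. The exponential decay of influence in splines is classical [4]. The encoding of a graph problem by linear inequalities and one reverse convex inequality follows Knauer, König and Werner [13].

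The problem is stated in §2, and §3 gives an explicit feasible point. The procedure and the main result (Proposition 2) are in §4. The lower bound (Proposition 3) is proved in §5. The two-link arm of [8] is discussed in §6.

**Notation.** Vectors of joint variables and model matrices are bold. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm. Constants hidden in $O(\cdot)$ are absolute.

## 2. THE SPLINE PLANNING PROBLEM AND ITS BLOCK FORM.

Let $\mathbf y_0,\dots,\mathbf y_b\in\mathbb R^m$, $b\ge2$, be the via points in joint space. Put $\boldsymbol\Delta_j:=\mathbf y_j-\mathbf y_{j-1}$ and $n:=b+2$. A *timing* is a vector $\mathbf h\in[\nu,\infty)^n$, where $\nu>0$. As in [8, 14], it determines a $C^2$ spline $\mathbf p(t)$ with $n$ cubic pieces of durations $h_1,\dots,h_n$. Velocity and acceleration vanish at both ends. The positions at the second and penultimate knots are free, and those at the other knots are the via points.

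Torques and tool velocities are given by

$$\boldsymbol\tau=\mathbf M(\mathbf p)\ddot{\mathbf p}+\boldsymbol\Gamma(\mathbf p)[\dot{\mathbf p},\dot{\mathbf p}]+\mathbf g(\mathbf p),\qquad \begin{bmatrix}\mathbf v\\ \boldsymbol\omega\end{bmatrix}=\mathbf J(\mathbf p)\dot{\mathbf p},$$

where the bilinear map $\boldsymbol\Gamma$ collects the Coriolis and centrifugal terms. Define

$$F:=\max\Big\{\max_k(|\tau_k|-\hat\tau_k),\ \|\mathbf v\|-\hat v,\ \|\boldsymbol\omega\|-\hat\omega\Big\}.$$

A timing is *feasible* if $F\le0$ at every instant. The problem of [8] is

$$T^*:=\min\{T(\mathbf h):\mathbf h\text{ feasible}\},\qquad T(\mathbf h):=\sum_i h_i.\tag{1}$$

We assume that a number $C\ge1$ is known with the following properties.

* **(H1)** $\mathbf M,\boldsymbol\Gamma,\mathbf g,\mathbf J$ have norm at most $C$ and are $C$-Lipschitz on $\mathbb R^m$. Moreover $\mathbf M\succeq\mathbf I/C$, and the power balance $\frac{d}{dt}\big(\frac12\dot{\mathbf p}^T\mathbf M\dot{\mathbf p}\big)=\dot{\mathbf p}^T(\boldsymbol\tau-\mathbf g)$ holds.
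* **(H2)** $\|\hat{\boldsymbol\tau}\|$, $\nu$ and all $\|\boldsymbol\Delta_j\|$ are at most $C$, and $\hat v,\hat\omega\ge1/C$.
* **(H3)** On a set $\mathcal P\subseteq\mathbb R^m$, $|g_k(\mathbf p)|\le\hat\tau_k-1/C$ for all $k$.

Hypothesis (H1) holds for frictionless revolute or Cartesian arms with nonsingular inertia. Hypothesis (H3) is the gravity condition of [8] with its margin made explicit. A spline may leave a set that contains its via points, so the case $\mathcal P=\mathbb R^m$ is singled out below.

*Block* $j$ is the motion from $\mathbf y_{j-1}$ to $\mathbf y_j$. Let $\mathbf a_j$ be the acceleration at $\mathbf y_j$, with $\mathbf a_0=\mathbf a_b=0$. An inner block is a single cubic of duration $\theta_j=h_{j+1}$. At the fraction $\xi\in[0,1]$ of its duration,

$$\mathbf p=\mathbf y_{j-1}+\xi\boldsymbol\Delta_j-\tfrac16\theta_j^2\,\xi(1-\xi)\big[(2-\xi)\mathbf a_{j-1}+(1+\xi)\mathbf a_j\big].\tag{2}$$

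With $u_j:=1/\theta_j$, $\alpha_j:=\theta_j/6$ and $\beta_j:=\theta_j/3$, its entry and exit velocities are

$$u_j\boldsymbol\Delta_j-\beta_j\mathbf a_{j-1}-\alpha_j\mathbf a_j,\qquad u_j\boldsymbol\Delta_j+\alpha_j\mathbf a_{j-1}+\beta_j\mathbf a_j.\tag{3}$$

The first block has two pieces. Integration from rest shows that the acceleration at its free knot is

$$\frac{6\boldsymbol\Delta_1-h_2^2\,\mathbf a_1}{(h_1+h_2)(h_1+2h_2)}.\tag{4}$$

Its exit velocity has the form (3), with

$$\theta_1=\frac1{u_1}:=\frac{h_1+2h_2}{3},\qquad\alpha_1:=0,\qquad\beta_1:=\frac{h_2(h_1+h_2)}{2(h_1+2h_2)}.$$

We describe its timing by $u_1$ and $\chi_1:=h_1/h_2$. Then $h_2=3\theta_1/(2+\chi_1)$ and $\beta_1=3\theta_1(1+\chi_1)/(2(2+\chi_1)^2)$. The logarithms of $h_1,h_2,\beta_1$ are therefore 1-Lipschitz in each of $\log u_1$ and $\log\chi_1$. The last block is the mirror image, with $\chi_b:=h_n/h_{n-1}$. For every block, $\alpha_j\le\beta_j/2$ and $\beta_j\ge\nu/4$.

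These formulas define a block for arbitrary end accelerations. The velocity jump at $\mathbf y_j$ is then

$$\mathbf e_j:=\alpha_j\mathbf a_{j-1}+S_j\mathbf a_j+\alpha_{j+1}\mathbf a_{j+1}+u_j\boldsymbol\Delta_j-u_{j+1}\boldsymbol\Delta_{j+1},\qquad S_j:=\beta_j+\beta_{j+1}.\tag{5}$$

The spline is obtained when $\mathbf e_1=\dots=\mathbf e_{b-1}=0$.

**Lemma 1** *These equations have a unique solution $\mathbf a_j(\mathbf h)$. Moreover:*

*(i) If $\|\mathbf e_j\|\le\gamma S_j$ for all $j$, then $\|\mathbf a_j-\mathbf a_j(\mathbf h)\|\le2\gamma$ for all $j$.*

*(ii) If all $\|\mathbf a_j(\mathbf h)\|\le A$, then for every integer $d\ge1$ the vector $\mathbf a_j(\mathbf h)$ is within $2^{-d}A$ of $\operatorname{span}\{\boldsymbol\Delta_i:|i-j|\le d\}$.*

*Proof:* Divide equation $j$ by $S_j$. The system becomes $(I+G)\mathbf a=\mathbf r$, where $G$ is tridiagonal with absolute row sums at most $1/2$, and $\mathbf r_j\in\operatorname{span}\{\boldsymbol\Delta_j,\boldsymbol\Delta_{j+1}\}$. Hence $(I+G)^{-1}$ exists and has absolute row sums at most 2, which gives (i). Statement (ii) follows from $\mathbf a=\sum_{i<d}(-G)^i\mathbf r+(-G)^d\mathbf a$. □

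## 3. A QUANTITATIVE FEASIBILITY RESULT.

It is shown in [8] that a sufficiently slow uniform timing is feasible. We need an explicit version.

**Proposition 1** *Assume (H1)–(H3) with $\mathcal P=\mathbb R^m$. The timing $h_i=13C^3$ is feasible. The minimum (1) is attained, and $T^*\le13nC^3$.*

*Proof:* If all $h_i=h$, then $\theta_j=h$ and $S_j=2h/3$. Lemma 1(i), applied with $\mathbf a_j=0$, and (4) give $\|\ddot{\mathbf p}\|\le6C/h^2$. An inner block has mean velocity of norm at most $C/h$, and an end block has an endpoint at rest. Thus $\|\dot{\mathbf p}\|\le12C/h$. It follows that $\|\boldsymbol\tau-\mathbf g\|\le150C^3/h^2$ and $\|\mathbf v\|,\|\boldsymbol\omega\|\le12C^2/h$. Both bounds are below $1/C$ for $h=13C^3$. The spline depends continuously on $\mathbf h$, so the feasible timings with $T\le13nC^3$ form a nonempty compact set. □

From now on fix $\varepsilon\in(0,1]$ and a time bound $\bar T\ge1$, and put

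$$N:=\max\{m,n,C,\bar T,1/\varepsilon\},\qquad A:=6C^6\bar T^2,\qquad\mu:=\frac{\varepsilon}{3C}.$$

**Lemma 2** *Let $\mathbf h'$ be feasible, with $T(\mathbf h')\le\bar T$ and path in $\mathcal P$. Along the spline of $(1+\varepsilon/2)\mathbf h'$ we have $F\le-\mu$ and $\|\dot{\mathbf p}\|,\|\ddot{\mathbf p}\|\le A$.*

*Proof:* Along the spline of $\mathbf h'$ we have $\|\boldsymbol\tau-\mathbf g\|\le2C$. The kinetic energy $E$ therefore satisfies $\dot E\le2C\|\dot{\mathbf p}\|\le2C\sqrt{2CE}$, with $E(0)=0$. Hence $\|\dot{\mathbf p}\|\le2C^2\bar T\le A$. The dynamic equation then gives $\|\ddot{\mathbf p}\|\le C(2C+4C^5\bar T^2)\le A$.

Multiplying the timing by $\sigma=1+\varepsilon/2$ preserves the path. It divides velocities by $\sigma$ and accelerations by $\sigma^2$, so the torque becomes $\sigma^{-2}\boldsymbol\tau+(1-\sigma^{-2})\mathbf g$. Since $1-\sigma^{-2}\ge1-\sigma^{-1}\ge\varepsilon/3$, (H2) and (H3) give $F\le-\mu$. □

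## 4. PROBLEM SOLUTION BY A DETERMINISTIC PROCEDURE.

Rounding the interval times independently to a grid is not enough. When via points are close, a tiny relative error in one time causes a large error in acceleration, and the grid would have to depend polynomially on $1/\nu$. The procedure below instead guesses the accelerations and fits each duration to the preceding one. The errors then act as a slow drift of the time scale, which is harmless.

### 4.1 SENSITIVITY OF A BLOCK.

Call a block *moderate* if each of its pieces lasts at most $2\bar T$ and $\|\dot{\mathbf p}\|,\|\ddot{\mathbf p}\|\le2A$ at its knots.

**Lemma 3** *There is an absolute constant $c_0>0$ such that $L:=N^{c_0}$ has the following properties for every moderate block.*

*(i) On each piece, $F$ is an $L$-Lipschitz function of the elapsed fraction $\xi$.*

*(ii) If $\log u$, $\log\chi$ and the end accelerations each change by at most $\gamma\le1$, then $\mathbf p,\dot{\mathbf p},\ddot{\mathbf p}$ and $F$ change by at most $L\gamma$ at equal fractions of corresponding pieces.*

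*Proof:* Throughout the block, $\|\ddot{\mathbf p}\|\le2A$ and $\|\dot{\mathbf p}\|\le2A(1+2\bar T)$. By (H1), $F$ is $N^{O(1)}$-Lipschitz in $(\mathbf p,\dot{\mathbf p},\ddot{\mathbf p})$ as long as velocity and acceleration are $N^{O(1)}$. On a piece of duration $h$, the $\xi$-derivatives of these three vectors are $h\dot{\mathbf p}$, $h\ddot{\mathbf p}$ and the difference of the knot accelerations. This proves (i).

For an inner block, (2) expresses $\mathbf p-\mathbf y_{j-1}$, $\dot{\mathbf p}$ and $\ddot{\mathbf p}$ through $\boldsymbol\Delta_j$, the mean velocity $u_j\boldsymbol\Delta_j$, and the end accelerations multiplied by $1$, $\theta_j$ or $\theta_j^2$. The coefficients are fixed polynomials in $\xi$. Each term has size $N^{O(1)}$ and changes by at most $N^{O(1)}\gamma$.

For an end block, (4) is a difference of two terms. The second has norm at most $A$, so the first has norm at most $3A$. The durations change by factors $e^{O(\gamma)}$, so (4) changes by $O(A\gamma)$. Integrating the piecewise linear acceleration from the endpoint at rest completes the proof of (ii). □

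### 4.2 THE PROCEDURE.

Let $\delta,\kappa,\zeta$ be, in this order, the largest powers of two satisfying

$$\delta\le\frac{\mu}{16L},\qquad\kappa\le\frac{\delta}{9nA},\qquad\zeta\le\min\Big\{\frac{\nu\delta}{4C},\frac{\kappa}{8\bar T}\Big\}.\tag{6}$$

A *cell* is an interval $[2^e(1+i\kappa),\,2^e(1+(i+1)\kappa)]$, with integers $e$ and $0\le i<1/\kappa$. The *$u$-cells* are the cells meeting $[1/(2\bar T),1/\nu]$. Their endpoints are multiples of $\zeta$. The *admissible ratios* are the left endpoints of the cells meeting $[\nu/(2\bar T),2\bar T/\nu]$.

Put $d:=\lceil\log_2(2A/\delta)\rceil$. The subspace in Lemma 1(ii) has dimension $r\le\min\{m,2d+1\}$. Choose an orthogonal basis of it with norms in $[1/2,1]$. Let $\mathcal N_j$ consist of the combinations with coefficients in $(\delta/r)\mathbb Z$ and norm at most $2A$. Set $\mathcal N_j=\{0\}$ if $r=0$ or $j\in\{0,b\}$. Then

$$|\mathcal N_j|\le(1+8Ar/\delta)^r=N^{O(\min\{m,\log N\})}.\tag{7}$$

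By Lemma 1(ii), any spline with accelerations bounded by $A$ has $\mathbf a_j(\mathbf h)$ within $\delta$ of $\mathcal N_j$.

A block *passes the test* if it is moderate, its pieces last at least $\nu$, and the values of $F$ at the fractions $0,\delta,2\delta,\dots,1$ of each piece, computed with error at most $\delta$, are at most $-\mu/2$.

A *chain* of length $j$ consists of data for blocks $1,\dots,j$. Its *key* is formed by the cell chosen for $u_j$, the vectors $\mathbf a_{j-1},\mathbf a_j$, and $\chi_j$ if block $j$ is an end block.

1. Form all first blocks in which $u_1$ is the left endpoint of a $u$-cell, $\chi_1$ is admissible and $\mathbf a_1\in\mathcal N_1$. Put those that pass the test in $\mathrm{List}_1$.
2. For $j=1,\dots,b-1$, perform steps 3–6.
3. Consider every chain in $\mathrm{List}_j$, every $u$-cell and every $\mathbf a_{j+1}\in\mathcal N_{j+1}$. If $j+1=b$, consider also every admissible $\chi_b$.
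4. In (5), freeze $\alpha_{j+1}$ and $\beta_{j+1}$ at their values for the left endpoint of the cell. Minimize the resulting quadratic $\|\mathbf e_j\|^2$ over $u_{j+1}$ in the cell. Round a minimizer to the nearest multiple of $\zeta$.
5. Accept the extended chain if its new block passes the test and $\|\mathbf e_j\|\le3\delta S_j$ holds with the true coefficients.
6. For each key, put one accepted chain of least duration in $\mathrm{List}_{j+1}$.
7. If $\mathrm{List}_b$ is nonempty, return the timing of its shortest chain.

### 4.3 CONVERGENCE AND COST.

An *operation* is an arithmetic operation, a comparison, a rounding, or an evaluation of $F$ with error at most $\delta$.

**Proposition 2** *Assume (H1)–(H3). The procedure halts after $N^{O(\min\{m,\log N\})}\log^4(2+1/\nu)$ operations. Moreover:*

*(a) Any timing it returns is feasible.*

*(b) If a feasible $\mathbf h'$ has $T(\mathbf h')\le\bar T$ and path in $\mathcal P$, the procedure returns a timing $\mathbf h$ with $T(\mathbf h)\le(1+\varepsilon)T(\mathbf h')$.*

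*(c) If $\mathcal P=\mathbb R^m$ and $\bar T=13nC^3$, it returns a feasible $\mathbf h$ with $T^*\le T(\mathbf h)\le(1+\varepsilon)T^*$.*

*Proof:* There are $N^{O(1)}\log(2+1/\nu)$ $u$-cells and admissible ratios. An extension in step 3 is specified by two cells, at most two ratios and three points of the sets $\mathcal N_i$. Processing it takes $N^{O(1)}$ operations. The cost bound follows from (7).

*First part: feasibility.* A chain in $\mathrm{List}_b$ satisfies $\|\mathbf e_j\|\le3\delta S_j$ for all $j$. By Lemma 1(i), its accelerations are within $6\delta$ of those of the true spline with the same timing. Lemma 3 shows that, at every instant of the true spline,

$$F\le-\mu/2+\delta+L\delta+6L\delta\le0.$$

This proves (a).

*Second part: optimality.* Let starred quantities refer to the spline of $\mathbf h^*:=(1+\varepsilon/2)\mathbf h'$. By Lemma 2, its blocks are moderate and satisfy $F\le-\mu$. Fix $\mathbf a_j\in\mathcal N_j$ within $\delta$ of $\mathbf a_j^*$. Fix admissible $\chi_1,\chi_b$ within a factor $e^\kappa$ of $\chi_1^*,\chi_b^*$. Put $\lambda:=n\kappa$. By (6), $9A\lambda\le\delta$ and $e^\lambda\le1+\varepsilon/4$.

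We claim that each $\mathrm{List}_j$ contains a chain such that:

* its key carries the fixed accelerations and, for an end block, the fixed ratio;
* $|\log(u_j/u_j^*)|\le j\kappa$;
* its duration is at most $e^\lambda$ times that of the first $j$ starred blocks.

First consider any block with the fixed accelerations and ratio, and with $|\log(u_j/u_j^*)|\le j\kappa$. Its piece durations and its coefficients $\alpha_j,\beta_j$ are within a factor $e^\lambda$ of the starred ones. In particular the durations lie in $[\nu,2\bar T]$. Lemma 3(ii), with $\gamma=\delta$, shows that the block passes the test. Taking a cell that contains $u_1^*$ proves the claim for $j=1$.

Suppose the claim holds for $j$, and put $s:=u_j/u_j^*$. Extend the chain with the fixed data and a $u$-cell containing $su_{j+1}^*$. Every $u$ in this cell satisfies $|\log(u/u_{j+1}^*)|\le(j+1)\kappa$. The new block therefore passes the test.

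To bound the jump, write $\Phi(\mathbf a)$ for the sum of the first three terms of (5), with the true coefficients of the extended chain. Write $\Phi^f$ and $\Phi^*$ for the frozen and starred versions. The starred jump is zero. Multiplying that equation by $s$ shows that the frozen jump at $u_{j+1}=su_{j+1}^*$ equals $\Phi^f(\mathbf a)-s\Phi^*(\mathbf a^*)$. The minimizer in step 4 does at least as well, and rounding adds at most $C\zeta$. Hence

$$\|\mathbf e_j\|\le2\|(\Phi-\Phi^f)(\mathbf a)\|+\|\Phi(\mathbf a-\mathbf a^*)\|+\|(\Phi-s\Phi^*)(\mathbf a^*)\|+C\zeta.$$

The coefficients of $\Phi$ are nonnegative and sum to at most $\frac32S_j$. Those of $\Phi^f$ and $s\Phi^*$ are within factors $e^\kappa$ and $e^{2\lambda}$ of them. Using $\kappa\le\lambda/4$ and $S_j\ge\nu/2$, we obtain

$$\|\mathbf e_j\|\le\tfrac32S_j(8A\kappa+\delta+4A\lambda)+C\zeta\le S_j\big(\tfrac32\delta+9A\lambda+\tfrac12\delta\big)\le3\delta S_j.$$

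So the extension is accepted. Step 6 can replace it only by a chain that is no longer and has the same key, hence has $u_{j+1}$ in the same cell. This proves the claim for $j+1$.

For $j=b$ the claim gives $T(\mathbf h)\le(1+\varepsilon/4)(1+\varepsilon/2)T(\mathbf h')\le(1+\varepsilon)T(\mathbf h')$, which is (b). Statement (c) follows from (a), (b) and Proposition 1. □

For a fixed arm, via points in a fixed bounded set and $\nu\le1$, both $m$ and $C$ are constants. The cost in (c) is then polynomial in $n$, $1/\varepsilon$ and $\log(1/\nu)$. Unlike the genetic/interval algorithm, the procedure also supplies the certified lower bound $T(\mathbf h)/(1+\varepsilon)\le T^*$. On the other hand, it uses the spline structure of (1), whereas the algorithm of [8] applies to general semi-infinite programs.

For rational data, all numbers formed by the procedure have polynomial length, because each $u_j$ is rounded. The bound therefore holds on a Turing machine, with polynomial overhead, whenever $F$ can be evaluated in polynomial time.

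## 5. A LOWER BOUND ON THE COST.

Consider $m$ independent unit masses: $\mathbf M=\mathbf I$, $\boldsymbol\Gamma=0$, $\mathbf g=0$, $\mathbf J=0$, all limits equal to 1, and $\nu=1$. The only constraints say that each joint acceleration lies in $[-1,1]$. The joints interact only through their common timing.

We use one external result. The Exponential Time Hypothesis (ETH) implies that 3-colourability of graphs with $V$ vertices cannot be decided in time $2^{o(V)}$ [12].

**Proposition 3** *Assume ETH, and let $N$ be as in Proposition 2(c). No deterministic algorithm approximates $T^*$ within a factor $1+\varepsilon$ in time $N^{o(\log N)}$ for this model, when $m$, $\varepsilon$ and the via points are the input. This holds even if the coordinates of the via points are rationals of $O(\log N)$ bits.*

Take a graph with $k^2$ vertices, adding isolated vertices if necessary. Let $H:=2^{ck}$, where $c$ is a sufficiently large absolute integer. The notation $O^*(\cdot)$ hides a factor $2^{O(k)}$ that does not depend on $c$. Put

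$$K:=H^4,\quad\eta:=H^{-6},\quad b:=8K+4,\quad j:=3K,\quad\rho:=2-\sqrt3,\quad B:=8k(1+\rho).$$

We shall use the identities $1-2\rho=\sqrt3\rho$, $(1-\rho)^2=2\rho$ and $1-\rho^2=2\sqrt3\rho$.

The *window* is the set of blocks $\mathcal I:=\{j-16k+1,\dots,j\}$. Write $\theta_i=1+\eta x_i$ for inner blocks, and let $x:=(x_i)_{i\in\mathcal I}$. Let $\eta X$ be the total excess over 1 of the durations of all pieces outside the window, and put $R:=\max\{x_{j+1},x_{j+2},x_{j+3}\}$. Thus

$$T(\mathbf h)=n+\eta\Big(\sum_{i\in\mathcal I}x_i+X\Big).\tag{8}$$

Only timings with $T\le n+\eta(B+1)$ are considered. Since $\nu=1$, all $x_i$, $X$ and $R$ then lie in $[0,B+1]$.

### 5.1 PERTURBATION OF A UNIFORM SPLINE.

We specify a joint by numbers $a_0^\circ,\dots,a_b^\circ$ with sum zero, of which the first two and the last two vanish. They are the via point accelerations of a spline with unit interval times that is at rest on both end blocks. Its values, starting from 0, are taken as the via points of the joint. Thus $\Delta_1=\Delta_b=0$ and, for inner blocks,

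$$\Delta_i=\sum_{l<i}a_l^\circ+\frac{a_i^\circ-a_{i-1}^\circ}6.\tag{9}$$

The acceleration is piecewise linear, so by (4) its limit needs checking only at the via points.

Let $\tilde v_i,\tilde a_i$ be the changes of velocity and acceleration at via point $i$ when the unit timing is replaced by $\mathbf h$. By (3),

$$\tilde v_{i-1}=\sigma_i^--\tfrac16\theta_i(2\tilde a_{i-1}+\tilde a_i),\qquad\tilde v_i=\sigma_i^++\tfrac16\theta_i(\tilde a_{i-1}+2\tilde a_i),$$

where

$$\sigma_i^-:=\Delta_i(\theta_i^{-1}-1)-\tfrac16(\theta_i-1)(2a_{i-1}^\circ+a_i^\circ),$$

$$\sigma_i^+:=\Delta_i(\theta_i^{-1}-1)+\tfrac16(\theta_i-1)(a_{i-1}^\circ+2a_i^\circ).$$

The jumps (5) for the accelerations $a^\circ$ are $\sigma_i^+-\sigma_{i+1}^-$, with $\sigma^\pm=0$ on the end blocks. Lemma 1(i) gives

$$\max_i|\tilde a_i|=O\big(\max_i|\sigma_i^\pm|\big).\tag{10}$$

Elimination from the left gives $\tilde v_i=W_i+\psi_i\tilde a_i$, with $W_1=0$, $\psi_1=\beta_1$ and

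$$\gamma_i:=\frac{\theta_i}{6\psi_{i-1}+2\theta_i}\in(0,\tfrac12),\qquad\psi_i=\frac{\theta_i(2-\gamma_i)}6,\qquad W_i=\sigma_i^++\gamma_i\sigma_i^--\gamma_iW_{i-1}.\tag{11}$$

The mirror elimination gives $\tilde v_j=W_j'-\psi_j'\tilde a_j$, with $|W_j'|\le\sum_{i>j}(|\sigma_i^+|+|\sigma_i^-|)$. Therefore

$$\tilde a_j=\frac{W_j'-W_j}{\psi_j+\psi_j'}.\tag{12}$$

For $i\ge3$, (11) reads $1/\gamma_i=2+(2-\gamma_{i-1})\theta_{i-1}/\theta_i$. This map contracts $(0,\frac12)$ with constant at most $1/12$, and its fixed point for equal durations is $\rho$. Since $j=3K$ and $b-j>5K$, the effect of the initial values is exponentially small in $K$. Hence $\gamma_i=\rho+O^*(\eta)$ for $j/2\le i\le j$, and $\psi_j+\psi_j'=1/\sqrt3+O^*(\eta)$.

To first order the recursion is $\gamma_i-\rho=\rho^2(\gamma_{i-1}-\rho)+\sqrt3\rho^2\eta(x_i-x_{i-1})$. Summing it gives, for $i\in\mathcal I$,

$$\gamma_i=\rho+\sqrt3\rho^2\eta\big[x_i-(1-\rho^2)Y_i\big]+O^*(\eta^2+\eta X),\qquad Y_i:=\sum_{l\in\mathcal I,\ l<i}\rho^{2(i-1-l)}x_l.\tag{13}$$

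Finally, put $d_1:=\sqrt3\rho/2$ and $d_2:=d_1+(1+2\rho^2)/6$, and define the quadratic form

$$Q(x):=\sum_{i\in\mathcal I}(-\rho^3)^{j-i}\,x_i\,(c_1x_i+c_2Y_i),$$

where $c_1:=(1+\rho)d_1-\sqrt3\rho^2d_2$ and $c_2:=\sqrt3\rho^2(1-\rho^2)d_2>0$.

### 5.2 TWO KINDS OF JOINTS.

A joint of the first kind imposes one chosen inequality on $x$.

**Lemma 4** *Let $\ell(x)=\ell(0)+\sum_{i\in\mathcal I}\ell_ix_i$ have coefficients $O^*(1)$, and let $\Lambda\in\{1,K\}$. There is a joint with rational data of $O(\log H)$ bits that respects its acceleration limit exactly when*

$$\Lambda\ell(x)+Q(x)+\mathcal E\ge0,$$

*where the error term satisfies $\mathcal E=O^*(H^{-2}+X+H^6R)$.*

*Proof:* The derivative of $\sigma_i^++\rho\sigma_i^-$ at $\theta_i=1$ is

$$G_i(a^\circ):=-(1+\rho)\Delta_i+\tfrac{\sqrt3}6(\rho a_{i-1}^\circ+a_i^\circ).$$

For the moment let sequences extend over all integers $i\le j$. For the sequence $\rho^{2(j-i)}$, formula (9) gives $\Delta_i=d_1\rho^{2(j-i)}$. Since $1+\rho^3=3\rho(1+\rho)$, all $G_i$ vanish on this sequence.

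The functional $G_i$ involves only entries up to index $i$, and entry $i$ has coefficient $(1-2\rho)/6\ne0$. We can therefore solve successively for a sequence $a'$ that vanishes to the left of $\mathcal I$ and has $G_i(a')=(-\rho)^{i-j}\ell_i$ on $\mathcal I$. Its entries are $O^*(1)$. Set

$$a_i^\circ:=(1+t)\rho^{2(j-i)}+\eta\Lambda a_i'\qquad(i\le j),$$

where $t=O^*(H^{-2})$ is chosen so that $a_j^\circ=1-\sqrt3\eta^2\Lambda\ell(0)$.

Replace the entries with $i\le1$ by zero, and round the others to dyadic numbers within $\eta^3/n$. This changes $a_j^\circ$, $\Delta_i$ and $G_i$ by $O(\eta^3)$. Complete the joint by $a_{j+1}^\circ=a_{j+2}^\circ:=-\frac12\sum_{i\le j}a_i^\circ$, followed by zeros.

Since $1/(2(1-\rho^2))<0.54$, we have $|a_i^\circ|\le0.6$ for $i\ne j$. By (10), the only limit that can fail is $a_j(\mathbf h)\le1$.

For $i\in\mathcal I$, Taylor expansion gives

$$\sigma_i^++\gamma_i\sigma_i^-=\eta x_iG_i+\eta^2(1+\rho)\Delta_ix_i^2-\eta(\gamma_i-\rho)x_i\Big(\Delta_i+\frac{2a_{i-1}^\circ+a_i^\circ}6\Big)+O^*(\eta^3).$$

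By (13) and the choice of $a^\circ$, this equals

$$\eta^2\Big[\Lambda(-\rho)^{i-j}\ell_ix_i+\rho^{2(j-i)}x_i(c_1x_i+c_2Y_i)+O^*(H^{-2}+X)\Big].$$

It enters $W_j$ with weight $\prod_{i<l\le j}(-\gamma_l)=(-\rho)^{j-i}+O^*(\eta)$.

To the left of the window we have $G_i=O(\eta^3)$. The blocks there with $i\ge j/2$ therefore contribute $O^*(\eta^2X)$ in total. The remaining blocks have weight at most $2^{-j/2}$ and are negligible. Thus

$$W_j=\eta^2\big[\Lambda(\ell(x)-\ell(0))+Q(x)+O^*(H^{-2}+X)\big].$$

On the right, only blocks $j+1,j+2,j+3$ can have $\sigma^\pm\ne0$, so $W_j'=O(\eta R)$. Now (12) gives $a_j(\mathbf h)=1-\sqrt3\eta^2[\Lambda\ell(x)+Q(x)+\mathcal E]$, with $\mathcal E$ as stated. □

The term $H^6R$ shows that such a constraint could be evaded by slightly stretching the three blocks after the window. One joint of a second kind makes this expensive.

**Lemma 5** *There is a joint with rational data and $|\Delta_i|=O(K)$ that has the following properties.*

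*(i) If it respects its acceleration limit, then $R\le256X/K$.*

*(ii) Suppose $X=0$, $x_j=\rho$, $\sum_{\mathcal I}x_i=B$ and $\sum_{\mathcal I}(-\rho)^{j-i}x_i=0$. Then a change of $x_j$ by $O^*(H^{-4})$ makes the joint respect its limit.*

*Proof:* Take $a_i^\circ=\frac12$ for $2\le i\le2K+1$, $a_i^\circ=1$ for $j\le i\le j+K$, and $a_i^\circ=-\frac12$ at the next $4K+2$ indices. All other entries are zero. By (9), $\Delta_i=K+O(1)$ on $\mathcal I$, and $\Delta_{j+t}=K+t$ for $1\le t\le K$.

(i) An acceleration at most 1 bounds the difference of consecutive mean velocities:

$$\frac{\Delta_{i+1}}{\theta_{i+1}}-\frac{\Delta_i}{\theta_i}\le\frac{\theta_i+\theta_{i+1}}2.$$

Put $Z_i:=1-1/\theta_i$, so that $Z_i\le\eta x_i\le2Z_i$. For $j<i<j+K$ the inequality gives $(\Delta_i-1)Z_i\le(\Delta_i+2)Z_{i+1}$, hence $Z_{i+1}\ge(1-3/K)Z_i$. Since $(1-3/K)^K\ge1/64$, for $t=1,2,3$ we obtain

$$\eta X\ge(K-2)Z_{j+t}/64\ge K\eta x_{j+t}/256.$$

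(ii) On the window, $\sigma_i^\pm=-K\eta x_i+O^*(\eta+K\eta^2)$. Elsewhere $\sigma_i^\pm=0$. By (11),

$$\frac{W_j}{K\eta}=-(1+\rho)\sum_{i\in\mathcal I}(-\rho)^{j-i}x_i+O^*(H^{-4}).$$

By the intermediate value theorem, a change of $x_j$ by $O^*(H^{-4})$ makes $W_j=0$. Also $W_j'=0$, so $\tilde a_j=0$. The equations to the right of $j$ are homogeneous, so $\tilde a_i=0$ for all $i\ge j$. For $i<j$ we have $|a_i^\circ|\le\frac12$ and, by (10), $\tilde a_i=O^*(H^{-2})$. □

### 5.3 THE REDUCTION.

Divide the vertices into $k$ groups of size $k$. Number the 3-colourings of each group by $1,\dots,D$, where $D:=3^k$. Say that $(l,z)$ and $(l',z')$ *conflict* if colouring $z$ of group $l$ and colouring $z'$ of group $l'$ give the same colour to two adjacent vertices. For $l=l'$ we consider only $z=z'$. Consider the following system in $s,r\in\mathbb R^k$:

$$1\le s_l\le D,\qquad r_l\le D^2,\qquad r_l\ge(2z+1)s_l-z(z+1)\quad(z=0,\dots,D),\tag{14}$$

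$$(r_l-2zs_l+z^2)+(r_{l'}-2z's_{l'}+z'^2)\ge1\quad\text{for every conflict},\tag{15}$$

$$\sum_l(s_l^2-r_l)\ge0.\tag{16}$$

**Lemma 6** *If the graph is 3-colourable, then (14)–(16) has a solution. If some $(s,r)$ violates each inequality by at most $t_0:=1/(10k)$, then the graph is 3-colourable.*

*Proof:* Given a proper colouring $(z_l)$, take $s_l=z_l$ and $r_l=z_l^2$.

Conversely, let $z_l\in\{1,\dots,D\}$ be an integer nearest to $s_l$. The inequality in (14) with $z=\lfloor s_l\rfloor$ gives $r_l-s_l^2\ge\frac12|s_l-z_l|-t_0$. Together with (16), this gives $r_l-s_l^2\le kt_0=0.1$ and $|s_l-z_l|\le0.4$. If two of the chosen colourings were in conflict, the left side of (15) would be at most $2(0.1+0.16)<1-t_0$. □

*Proof of Proposition 3:*

*First part: placing the system in the window.* For $d=3,7,\dots,16k-1$, let $w_d$ have entries $1,\ \rho-\rho^2,\ -\rho^3$ at the indices $j-d,\ j-d+1,\ j-d+2$, and zeros elsewhere.

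For $x=w_d$, the numbers $Y_i$ equal $0,1,\rho$ on the support and vanish off it. Hence distinct $w_d$ are orthogonal with respect to $Q$. Moreover

$$Q(w_d)=(-\rho^3)^{d-2}\Big[c_1\big(2\rho^6-\rho^5(1-\rho)^2\big)-c_2\rho^4(2-\rho)\Big]=\sqrt3\,c_2\,\rho^{3d-2}>0.$$

Put $U_l:=\rho^{-12(l-1)}(w_{8l-5}-w_{8l-1})$ for $l=1,\dots,2k$. These vectors have disjoint supports and are $Q$-orthogonal. They all have $Q(U_l)=q:=\sqrt3c_2(\rho^7+\rho^{19})$.

Let $x_i^0$ equal $\rho$ for even $j-i$ and 1 for odd $j-i$. Define

$$x(s,r):=x^0+\varphi\sum_{l\le k}s_lU_l+\varphi^2\sum_{l\le k}r_lU_{k+l}.$$

Here $\varphi=2^{-c'k}$, where the absolute integer $c'$ is fixed before $c$. It is chosen so that $k\varphi^2(D^2+1)^2\le t_0/2$, and so that all entries of $x(s,r)$ are positive when $|s_l|,|r_l|\le D^2$.

Each $w_d$, and also $x^0$, is annihilated by $x\mapsto\sum(-\rho)^{j-i}x_i$. Each $U_l$ has sum zero and vanishes at index $j$. So every $x=x(s,r)$ satisfies

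$$x_j=\rho,\qquad\sum_{\mathcal I}x_i=B,\qquad\sum_{\mathcal I}(-\rho)^{j-i}x_i=0.\tag{17}$$

Reading one coordinate in each support recovers $s$ and $r$ as affine functions $s(x),r(x)$ with coefficients $O^*(1)$. Write (14), (15) and the equations $x=x(s(x),r(x))$ as a family of $O(k^2D^2)$ affine inequalities $\ell(x)\ge0$.

By the $Q$-orthogonality of the $U_l$, there is an affine function $\ell^Q$ with coefficients $O^*(1)$ such that

$$\ell^Q(x)+Q(x)=q\varphi^2\sum_l\big(s_l^2+\varphi^2r_l^2-r_l\big)\quad\text{for }x=x(s,r).\tag{18}$$

The instance has the following joints:

* for each $\ell$ in the family, the joint of Lemma 4 for $\ell+H^{-3}$, with $\Lambda=K$;
* the joint of Lemma 4 for $\ell^Q+H^{-1}$, with $\Lambda=1$;
* the joint of Lemma 5.

*Second part: colourable graphs.* Take a solution $(s,r)$ of (14)–(16), and set $x=x(s,r)$ and $X=0$. By (17) and Lemma 5(ii), a change of $x_j$ by $O^*(H^{-4})$ satisfies the last joint. For the joints with $\Lambda=K$, the expression in Lemma 4 is then at least $H-O^*(1)>0$. For the joint with $\Lambda=1$, it is at least $H^{-1}-O^*(H^{-2})>0$ by (18). The timing is feasible, so

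$$T^*\le n+\eta(B+H^{-3}).\tag{19}$$

*Third part: the converse.* Suppose a feasible timing has

$$T(\mathbf h)\le n+\eta(B+2H^{-3}).\tag{20}$$

By Lemma 4 and Lemma 5(i), every $\ell$ in the family satisfies

$$\ell(x)\ge-O^*(H^{-3}+H^2R)\ge-O^*(H^{-3}+H^{-2}X).$$

In particular, $x$ is within $O^*(H^{-3}+H^{-2}X)$ of $x(s(x),r(x))$. Equations (8), (17) and (20) now give $X\le O^*(H^{-3}+H^{-2}X)$. For large $c$ this means $X=O^*(H^{-3})$. Lemma 5(i) then gives $H^6R=O^*(H^{-1})$.

The joint with $\Lambda=1$ therefore forces $\ell^Q(x)+Q(x)\ge-O^*(H^{-1})$. By (18) and the choice of $\varphi$, the point $(s(x),r(x))$ violates each of (14)–(16) by at most $t_0/2+O^*(H^{-1})\le t_0$. By Lemma 6, the graph is 3-colourable.

*Fourth part: size.* The thresholds in (19) and (20) differ by $H^{-9}$, and both are below $n+1=8H^4+7$. An approximation with $\varepsilon=H^{-14}$ therefore decides 3-colourability.

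The instance is built in time $2^{O(k)}$, by arithmetic in $\mathbb Q(\sqrt3)$ followed by rounding. It satisfies (H1)–(H3) with $\mathcal P=\mathbb R^m$ and $C=O(K\sqrt m)$, so $N=2^{\Theta(k)}$. Running time $N^{o(\log N)}$ would be $2^{o(k^2)}$, contrary to ETH. □

## 6. AN EXAMPLE.

The two-link arm of [8] has $l_1=1$ m, $l_2=0.5$ m, $m_1=15$ kg and $m_2=7$ kg, with torque limits of 260 and 50 Nm. Its coefficients are trigonometric polynomials, and

$$\det\mathbf M=m_2l_1^2l_2^2(m_1+m_2\sin^2p_2)>0,$$

so (H1) holds. With gravitational acceleration $g$, the largest gravity torques over all joint angles are

$$\big((m_1+m_2)l_1+m_2l_2\big)g\approx250.2\text{ Nm},\qquad m_2l_2g\approx34.3\text{ Nm}.$$

Thus (H3) holds with $\mathcal P=\mathbb R^2$. For fixed positive velocity limits and any sequence of at least three via points in the work envelope of this arm, Proposition 2(c) gives a feasible $(1+\varepsilon)$-optimal rest-to-rest spline. The cost is polynomial in the number of via points and in $1/\varepsilon$.

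## 7. CONCLUSIONS.

For rest-to-rest motions under (H1)–(H3), with a gravity margin in every configuration, the minimum-time spline problem can be solved with certified feasibility and a certified optimality gap. The cost is polynomial for a fixed arm with bounded via points, and quasi-polynomial in $N$ for any number of joints. Under ETH, the order of the quasi-polynomial exponent is optimal.

These are worst-case results. The exponents have not been optimized, and the procedure has not been implemented. The lower bound uses many joints, and the complexity of exact minimization for a fixed number of joints is not settled here.
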